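\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Merton's Strategies via Policy Randomization\\ beyond Power Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Dong, Jia and Zhou showed that Merton's strategy is the mean of the best Gaussian policy with a prescribed variance. Their theorem requires constant relative risk aversion (CRRA), a one-factor market and a classical solution of the Bellman equation. We extend this exact recovery to general utilities and determine what the extension requires. First, with the same Gaussian policies, recovery holds for every strictly increasing utility, in non-Markovian incomplete markets with many stocks and convex constraints, and without any smoothness assumption. The noise of randomization is valued by a conditional power certainty equivalent, which gives back the original criterion in the CRRA case. Second, in Markov markets with a classical solution, the expected utility criterion can be kept if the variance is tied to the relative risk aversion of the policy's own value function. Randomization has the same explicit cost in both cases. Third, some such change is necessary. Among utilities with relative risk aversion between two positive constants, a variance fixed in advance and an expected utility criterion give exact recovery only for CRRA. We also show that policy improvement and the martingale condition for the actor carry over to the new criterion.
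\end{abstract}

\section{Introduction}

The expected utility model of Merton (1969) prescribes a portfolio in terms of quantities, above all risk premia, that are hard to estimate. Continuous-time reinforcement learning (RL) tries to do without the estimates. It draws portfolios at random and uses the outcomes to improve the distribution of the draws. Random draws add noise to wealth, so the learner solves a different problem from the one she cares about. She needs a theorem that recovers the solution of the original problem from that of the randomized one.

Dai et al.\ (2023, Theorem 1) prove such a theorem. Their investor has CRRA coefficient $\gamma$ and trades one stock, whose drift and volatility $\sigma$ depend on one diffusion factor. She maximizes expected utility over Gaussian policies of variance $\lambda/(\gamma\sigma^2)$. If a semilinear partial differential equation (PDE) has a classical solution with an integrability property, then the optimal mean is Merton's strategy at every temperature $\lambda$. Randomization costs the fraction $1-e^{-\lambda T/2}$ of initial wealth. The proof separates wealth from the other variables, a step that relies on power utility.

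One may ask three things of an exact recovery theorem:
\begin{enumerate}[(a)]
\item the utility function is general;
\item the policy variance is fixed in advance, without knowledge of the risk premium;
\item the auxiliary criterion is an expected utility of the randomized wealth.
\end{enumerate}
The theorem of Dai et al.\ provides (b) and (c). We show that each of the other two pairs can be achieved, and that the three together cannot.

Theorem~\ref{t:main} provides (a) and (b). It keeps their Gaussian policies, takes a power certainty equivalent of wealth given the market path, and applies the investor's utility to the result. The optimal means are then exactly the solutions of Merton's problem. The utility need only be strictly increasing, and no Markov structure or PDE is involved. For CRRA utility the criterion is theirs, so their recovery statement is extended as well.

Theorem~\ref{t:cal} provides (a) and (c) in Markov markets. It replaces $\gamma$ in the variance by the relative risk aversion of the policy's own value function.

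Theorem~\ref{t:rigid} is the converse. Within a broad class of utilities and variances, (b) and (c) force CRRA, already in the Black--Scholes market. This remains so if the learner may make the variance depend on time and wealth, train with a surrogate utility, and rescale wealth when reading off the strategy. The theorem also shows that the form of the criterion in Theorem~\ref{t:main} is forced among two-stage criteria.

\subsection*{Related Literature}

The exploratory formulation is due to Wang et al.\ (2020), and the martingale approach to actor-critic learning to Jia and Zhou (2022a,b). Jia et al.\ (2025) justify the exploratory dynamics as a limit of discrete sampling.

The exact recovery results known to us concern power, logarithmic, exponential or quadratic preferences. Jiang et al.\ (2022) treat logarithmic utility. Li, Wang and Zhou (2026) carry the prescribed-variance method to mean-variance selection without short sales. They constrain only the mean of the policy, and we adopt this device. Li, Yu, Yuan and Zeng (2026) recover the constrained portfolio for power and logarithmic utility with constant coefficients. With stochastic factors, entropy regularization generally biases the optimal mean even under CRRA; see Dai et al.\ (2026) and Nguyen and Nkuize (2026). We know of no earlier recovery theorem for general utilities, nor of a converse like Theorem~\ref{t:rigid}.

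Several ingredients are classical. Criteria with different attitudes to two sources of risk appear in Kreps and Porteus (1978) and Klibanoff et al.\ (2005). That independent multiplicative risk does not affect a CRRA investor's choice is familiar from work on background risk (Franke et al.\ 2006). Risk premia and the comparison of certainty equivalents come from Pratt (1964). Lemma~\ref{l:closed} is a closedness property of a known type (Kramkov and Schachermayer 1999, Czichowsky and Schweizer 2011), for which we give a short direct proof. The proof of Theorem~\ref{t:rigid} uses the equation of Black (1988) for risk tolerance. Section~\ref{s:rl} combines the minorize-maximize principle (Hunter and Lange 2004) with the change of measure and num\'eraire used by Kramkov and S\^irbu (2006). Its optimality condition is of the type studied by Horst et al.\ (2014), and the projected update for CRRA utility appears in Huh et al.\ (2026).

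Section~\ref{s:setup} sets up the problems, Section~\ref{s:theory} states the results, and Section~\ref{s:concl} concludes. The appendix contains the proofs.

\section{Problem Formulation}\label{s:setup}

We write $U_\gamma(w)=(w^{1-\gamma}-1)/(1-\gamma)$, with $U_1=\log$. The relative risk aversion of a function $f$ of wealth is $\Gamma^f=-wf_{ww}/f_w$. A utility $U$ is \emph{regular} if $U\in C^2(0,\infty)$, $U'>0$ and $\gamma_1\le\Gamma^U\le\gamma_2$ for some constants $\gamma_1,\gamma_2>0$. It is CRRA if $\Gamma^U$ is constant. We set $\E[\xi]=-\infty$ when $\E[\xi^-]=\infty$, and identify strategies that agree $\p\otimes\dd t$-a.e.

\subsection{Market Environment and Investment Objective}

Let $\mathbb F=(\F_t)_{t\le T}$ be any filtration that satisfies the usual conditions and carries an $n$-dimensional Brownian motion $B$. There are $n$ stocks and a bond with constant interest rate $r$. We measure prices in units of the bond. This replaces $U(\cdot)$ by $U(e^{rT}\cdot)$ and affects none of our hypotheses. Stock prices follow
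\begin{equation}\label{e:market}
\operatorname{diag}(S_t)^{-1}\dd S_t=\sigma_t(\theta_t\,\dd t+\dd B_t),
\end{equation}
where $\sigma$ and $\theta$ are predictable, $\sigma_t$ is symmetric and positive definite, and $\int_0^T(|\sigma_t|^2+|\theta_t|^2)\dd t<\infty$ a.s. The filtration may contain any number of untraded factors, including path-dependent and discontinuous ones.

Fix a closed convex set $K\subset\R^n$ containing $0$. Let $\A$ be the set of $\mathbb F$-predictable, $K$-valued processes $u$ with $\int_0^T|\sigma_tu_t|^2\dd t<\infty$ a.s. Investing the proportions $u$ produces the wealth
\begin{equation}\label{e:wealth}
\frac{\dd W^u_t}{W^u_t}=(\sigma_tu_t)^\top(\theta_t\,\dd t+\dd B_t),\qquad W^u_0=w .
\end{equation}
For a strictly increasing $U:(0,\infty)\to\R$, with $U(0):=U(0+)$, Merton's problem is
\begin{equation}\label{e:merton}
V(w)=\sup_{u\in\A}J(w,u),\qquad J(w,u)=\E[U(W^u_T)].
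\end{equation}

\subsection{Agent's Knowledge and Randomized Choices}

As in Dai et al.\ (2023), the agent is a price taker. She observes prices, factors and $\sigma_t$, but does not know $\theta_t$. During training she draws her portfolio from $\mathcal N(u_t,s_t\sigma_t^{-2})$, where $s_t\ge0$ is a scalar. The constraint $K$ applies to the mean, which is the portfolio eventually traded. The exploratory wealth equation is
\begin{equation}\label{e:expl}
\frac{\dd W_t}{W_t}=(\sigma_tu_t)^\top(\theta_t\,\dd t+\dd B_t)+\sqrt{ns_t}\,\dd\bar B_t ,
\end{equation}
where $\bar B$ is a scalar Brownian motion independent of $\F_T$. Let $\mathbb G=(\G_t)$ be the augmented filtration generated by $\mathbb F$ and $\bar B$. Define $\bar\A$ like $\A$, with $\mathbb G$ in place of $\mathbb F$. A mean in $\bar\A$ may react to the randomized wealth.

\subsection{An Auxiliary Problem with a Two-Stage Criterion}

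\begin{definition}\label{d:policy}
Fix $\gamma>0$ and $\lambda\ge0$. A \emph{Gaussian policy} is a process $\pi_t=\mathcal N\big(u_t,\frac\lambda\gamma\sigma_t^{-2}\big)$ with $u\in\bar\A$. Its wealth $W^\pi$ solves \eqref{e:expl} with $s=\lambda/\gamma$.
\end{definition}

For a positive random variable $\xi$, put $C_\gamma(\xi)=U_\gamma^{-1}\big(\E[U_\gamma(\xi)\mid\F_T]\big)$. The auxiliary problem is
\begin{equation}\label{e:aux}
V^{(\lambda)}(w)=\sup_\pi J^{(\lambda)}(w,\pi),\qquad
J^{(\lambda)}(w,\pi)=\E\big[U\big(C_\gamma(W^\pi_T)\big)\big],\quad W^\pi_0=w.
\end{equation}
The inner expectation averages over the agent's own draws along a fixed market path. A price taker can evaluate it by replaying that path. If $U=U_\gamma$, then $U\circ U_\gamma^{-1}$ is the identity, and the criterion is the expected utility $\E[U_\gamma(W_T^\pi)]$ of Dai et al.\ (2023). Throughout, we write
\[
\kappa=\sqrt{\lambda/\gamma},\qquad \ell_t=e^{-\lambda n(T-t)/2}.
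\]

\section{Theoretical Analysis}\label{s:theory}

\subsection{Exact Recovery with a Prescribed Variance}

\begin{theorem}\label{t:main}
Let $U$ be strictly increasing, $\gamma>0$ and $\lambda\ge0$.
\begin{enumerate}[(i)]
\item For every Gaussian policy $\pi$ there is $\bar u\in\A$ such that, for equal initial wealths,
\[
C_\gamma(W^\pi_T)\le\ell_0W^{\bar u}_T\quad\text{a.s.}
\]
If the mean $u$ of $\pi$ belongs to $\A$, equality holds with $\bar u=u$.
\item $V^{(\lambda)}(w)=V(\ell_0w)$ for all $w>0$.
\item Suppose $V(w_0)<\infty$. A Gaussian policy is optimal for \eqref{e:aux} with initial wealth $w_0/\ell_0$ if and only if its mean belongs to $\A$ and is optimal for \eqref{e:merton} with initial wealth $w_0$.
\end{enumerate}
\end{theorem}

In particular, either problem has a solution as soon as the other does. The theorem covers S-shaped and discontinuous utilities, since neither concavity nor continuity is used. By (ii), the equivalent relative wealth loss from randomization is $1-e^{-\lambda nT/2}$, whatever the utility, the market and the constraint.

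When $U=U_\gamma$, optimal proportions do not depend on initial wealth. We then obtain the recovery statement of Dai et al.\ (2023, Theorem 1) and their formula for the loss, without their PDE and integrability hypotheses.

The theorem also bounds the error made by using their auxiliary problem, unchanged, for another utility.

\begin{corollary}\label{c:plain}
Let $U$ be regular, with $\gamma_1\le\Gamma^U\le\gamma_2$. Put $\tilde V(w)=\sup_\pi\E[U(W^\pi_T)]$ and $b_i=e^{-\gamma_i\kappa^2nT/2}$. Then
\[
V(b_2w)\le\tilde V(w)\le V(b_1w).
\]
Suppose $\pi$ attains $\tilde V(w_0/b_1)$, and let $\bar u$ be given by Theorem~\ref{t:main}(i) with parameters $(\gamma_1,\gamma_1\kappa^2)$ in place of $(\gamma,\lambda)$. Then
\[
J(w_0,\bar u)\ge V\big(w_0\,e^{-(\gamma_2-\gamma_1)\lambda nT/(2\gamma)}\big).
\]
\end{corollary}

\subsection{Exact Recovery with the Expected Utility Criterion}\label{s:cal}

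We now keep the criterion $\E[U(W_T)]$ and change the variance. Suppose $\theta$ and $\sigma$ are functions of $(t,X_t)$, where
\[
\dd X_t=m(t,X_t)\,\dd t+\nu(t,X_t)\,\dd B_t+\tilde\nu(t,X_t)\,\dd\tilde B_t .
\]
Here $X$ is vector valued, $\tilde B$ is a further independent Brownian motion, and all coefficients are continuous.

Given a \emph{variance profile} $s(t,w,x)\ge0$, problem $(P_s)$ is to maximize $\E[U(W_T)]$ subject to \eqref{e:expl} with $s_t=s(t,W_t,X_t)$. The maximum is over all weak solutions $(W,X,u)$ with $u$ predictable and $K$-valued and $\int_0^T(|\sigma u|^2+s)\dd t<\infty$ a.s. Problem $(P_0)$ is Merton's problem in the weak formulation. The generator under the mean $a$ is
\[
\mathcal L^{a,s}f=f_t+\theta^\top\sigma a\,wf_w+\tfrac12\big(|\sigma a|^2+ns\big)w^2f_{ww}+w(\nu\sigma a)^\top f_{wx}+m^\top f_x+\tfrac12\operatorname{tr}\big[(\nu\nu^\top+\tilde\nu\tilde\nu^\top)f_{xx}\big].
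\]
Call $f(t,w,x)$ a \emph{critic} if it is continuous on $\{t\le T\}$ with $f(T,w,x)=U(w)$, and is $C^{1,2}$ with $f_w>0>f_{ww}$ on $\{t<T\}$.

\begin{theorem}\label{t:cal}
Let $U$ be regular and $\lambda\ge0$. Let $v$ and $F$ be critics related by $F(t,w,x)=v(t,\ell_tw,x)$, and set
\begin{equation}\label{e:cal}
s=\lambda/\Gamma^F .
\end{equation}
\begin{enumerate}[(i)]
\item $F$ solves $\sup_{a\in K}\mathcal L^{a,s}F=0$ if and only if $v$ solves Merton's equation $\sup_{a\in K}\mathcal L^{a,0}v=0$. If $\mathbf u^*(t,w,x)$ is the maximizer in the latter, then $\mathbf u^*(t,\ell_tw,x)$ is the maximizer in the former.
\item Suppose these equations hold, $\theta$ is bounded, and $U(w/c)\le v(t,w,x)\le U(cw)$ for a constant $c\ge1$. Then every weak solution with $u_t=\mathbf u^*(t,\ell_tW_t,X_t)$ is optimal for $(P_s)$ and has value $v(0,\ell_0W_0,X_0)$. Likewise, every weak solution of $(P_0)$ with $u_t=\mathbf u^*(t,W_t,X_t)$ is optimal for Merton's problem and has value $v(0,W_0,X_0)$.
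\end{enumerate}
\end{theorem}

The reason for \eqref{e:cal} is as follows. Noise of variance $ns$ costs the agent the risk premium $ns\Gamma^F/2$ per unit of wealth and time. Under \eqref{e:cal} this equals $\lambda n/2$ in every state, and a constant proportional fee only rescales wealth. The rule involves the critic and no unknown coefficient. By (i), every critic that solves the Bellman equation for its own variance \eqref{e:cal} arises from a solution of Merton's equation.

Entropy regularization also produces a variance inversely proportional to the curvature of the value function (Wang et al.\ 2020). It adds a running reward, which is absent here.

For $U=U_\gamma$ and $v=(w^{1-\gamma}e^{\varphi(t,x)}-1)/(1-\gamma)$, we have $\Gamma^F=\gamma$. The variance, the value function and the mean are then those of Dai et al.\ (2023). Like their theorem, Theorem~\ref{t:cal} takes a classical solution as given. The bounds on $v$ hold for the true value function whenever $\theta$ is bounded, as the proof shows. In the Black--Scholes market below, the classical solution and the closed-loop solutions exist for every regular $U$.

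\subsection{Limits of Exact Recovery: The Black--Scholes Market}

Let $n=1$ and $K=\R$, let $\sigma>0$ and $\theta\ne0$ be constants, and let $B$ generate $\mathbb F$. For regular $U$, write $\mathbf u^*_\theta(t,w)$ for Merton's optimal feedback and $u^*\in\A$ for the optimal process from initial wealth $w_0$.

\begin{theorem}\label{t:rigid}
Let $U$ be regular.
\begin{enumerate}[(i)]
\item Let $s(t,w)$ be smooth on $[0,T]\times(0,\infty)$ and bounded between two positive constants. Let $l:[0,T]\to(0,\infty)$ be smooth. Suppose that for every $\theta\ne0$ there are a regular utility $\chi$ and an initial wealth for which the mean $\mathbf u^*_\theta(t,l(t)w)$ maximizes $\E[\chi(W_T)]$ under the variance profile $s$. Then $U$ is CRRA and $s$ does not depend on $w$.

If $s$ is assumed independent of $w$, a single $\theta\neq0$ suffices to conclude that $U$ is CRRA.
\item Fix $\theta\ne0$, $\gamma,\lambda>0$, and regular utilities $\Psi$ and $\chi$. Suppose that, for some initial wealth, the Gaussian policy with mean $u^*$ maximizes
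\[
\E\Big[\Psi\Big(\chi^{-1}\big(\E[\chi(W^\pi_T)\mid\F_T]\big)\Big)\Big]
\]
over the policies of Definition~\ref{d:policy}. Then $\chi$ is CRRA, and $\Psi(c\,\cdot)$ is a positive affine transformation of $U$ for some $c>0$.
\end{enumerate}
\end{theorem}

Take $s=\lambda/\gamma$, $l=1$ and $\chi=U$ in (i). The literal statement of Dai et al.\ (2023, Theorem 1) is then false for \emph{every} regular utility that is not CRRA, at every positive temperature and every nonzero Sharpe ratio. Taking $\Psi=\chi$ in (ii) gives the same conclusion when the mean is read as a process instead of a feedback. Part (ii) also identifies \eqref{e:aux} as the only regular two-stage criterion that works, up to the inner exponent and normalizations.

\subsection{Reinforcement Learning Methods for the Two-Stage Criterion}\label{s:rl}

An auxiliary problem is of use only if its policies can be improved from sampled outcomes. We show that the two devices of Dai et al.\ (2023, Theorems 2 and 3) remain available for \eqref{e:aux}.

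Let $u\in\A$ be the current mean. Its wealth $W^u$, started from $w_0$, can be computed from prices. Put
\[
\Phi(w,y)=U(y)+yU'(y)\,U_\gamma(w/y),\qquad M_t=\E[W^u_TU'(W^u_T)\mid\F_t].
\]
Define $\zeta$ by $\dd[M,B]_t=M_{t-}\zeta_t\,\dd t$, let $\vartheta=\theta-\sigma u+\zeta$, and set
\begin{equation}\label{e:update}
\tilde u_t=\operatorname*{arg\,max}_{a\in K}\Big\{\vartheta_t^\top\sigma_t(a-u_t)-\frac\gamma2|\sigma_t(a-u_t)|^2\Big\}.
\end{equation}

\begin{theorem}\label{t:rl}
Let $\gamma>1$, and let $U\in C^2$ satisfy $U'>0$ and $0\le\Gamma^U\le\gamma$. Suppose $V(w_0)<\infty$ and $J(w_0,u)>-\infty$. Then $M$ is integrable and $\tilde u\in\A$.
\begin{enumerate}[(i)]
\item Every Gaussian policy started from $w_0/\ell_0$ satisfies $\E[\Phi(W^\pi_T,W^u_T)]\le J^{(\lambda)}(w_0/\ell_0,\pi)$. If its mean is $u$, then equality holds and
\[
\E[\Phi(W^\pi_T,W^u_T)\mid\G_t]=\E[U(W^u_T)\mid\F_t]+M_t\,U_\gamma(\ell_tW^\pi_t/W^u_t).
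\]
\item $J(w_0,\tilde u)\ge J(w_0,u)$. Equality holds if and only if $\tilde u=u$, and this happens if and only if $u$ is optimal.
\end{enumerate}
\end{theorem}

By (i), problem \eqref{e:aux} amounts to maximizing the ordinary expected reward $\E[\Phi(W^\pi_T,W^u_T)]$ jointly over $\pi$ and $u$. The value-to-go is a power function of the randomized wealth, even though $U$ is not. For CRRA utility in the one-factor market, $M_t=(W^u_t)^{1-\gamma}e^{\bar\varphi(t,X_t)}$ in the notation of Dai et al., and \eqref{e:update} is their improved mean.

The update involves the unknown $\vartheta$, which sampling reveals. Let $\lambda>0$ and let $t_k=k\Delta$ be a grid of $[0,T]$. Let $\varepsilon_k$ be i.i.d.\ standard normal vectors independent of $\F_T$. For a trial mean $\hat u\in\A$, hold the portfolio $a_t=\hat u_t+\kappa\sigma_t^{-1}\varepsilon_k$ on $(t_k,t_{k+1}]$. Let $W^a$ solve \eqref{e:wealth} with the same initial wealth as $W^{\hat u}$.

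\begin{proposition}\label{p:grid}
The following limits hold in probability as $\Delta\to0$.
\begin{enumerate}[(i)]
\item For every $\gamma>0$, $C_\gamma(W^a_T)\to\ell_0W^{\hat u}_T$. If $\gamma=1$, the two sides are equal on every grid.
\item Under the hypotheses of Theorem~\ref{t:rl}, let $P_t=M_t(\ell_tW^a_t/W^u_t)^{1-\gamma}$, and define the relative temporal difference $\delta_k=(P_{t_{k+1}}/P_{t_k}-1)/(1-\gamma)$. Then, for each $t$,
\[
\sum_{t_{k+1}\le t}\E[\varepsilon_k\delta_k\mid\F_T]\ \longrightarrow\ \kappa B_t+\kappa\int_0^t\big[\vartheta-\gamma\sigma(\hat u-u)\big]\dd t'.
\]
\end{enumerate}
\end{proposition}

With $\hat u=u$, the drift of the limit in (ii) is $\kappa\vartheta$. When $K=\R^n$, the limit is a martingale if and only if $\hat u=\tilde u$. This is the martingale condition for the actor, now for general utility.

\section{Conclusions}\label{s:concl}

Merton's strategy can be recovered exactly from Gaussian policies far beyond power utility. One may keep the prescribed variance and value the agent's own noise by a power certainty equivalent. In smooth Markov markets one may instead keep expected utility and tie the variance to the critic. Within the class of Theorem~\ref{t:rigid}, only CRRA investors can keep both.

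These results concern the optimization problems and the averaged learning signals. We have not proved finite-sample guarantees, nor convergence of an algorithm that learns the variance \eqref{e:cal} together with the critic. Jumps in stock prices are also excluded, because Gaussian draws could then make wealth negative.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Black F (1988) Individual investment and consumption under uncertainty. In Luskin DL, ed., \emph{Portfolio Insurance: A Guide to Dynamic Hedging}. Wiley.

Czichowsky C, Schweizer M (2011) Closedness in the semimartingale topology for spaces of stochastic integrals with constrained integrands. \emph{S\'eminaire de Probabilit\'es XLIII}.

Dai M, Dong Y, Jia Y, Zhou XY (2023) Data-driven Merton's strategies via policy randomization. arXiv:2312.11797.

Dai M, Dong Y, Jia Y, Zhou XY (2026) Merton's problem with recursive perturbed utility. arXiv:2602.13544.

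Franke G, Schlesinger H, Stapleton RC (2006) Multiplicative background risk. \emph{Management Sci.} 52.

Horst U, Hu Y, Imkeller P, R\'eveillac A, Zhang J (2014) Forward-backward systems for expected utility maximization. \emph{Stochastic Process. Appl.} 124.

Huh J, Kim Y, Jeong S (2026) Self-consistent adjoint policy iteration for constrained dynamic portfolio choice. arXiv:2608.17808.

Hunter DR, Lange K (2004) A tutorial on MM algorithms. \emph{Amer. Statist.} 58.

Jia Y, Ouyang D, Zhang Y (2025) Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

Jia Y, Zhou XY (2022a) Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. \emph{J. Mach. Learn. Res.} 23.

Jia Y, Zhou XY (2022b) Policy gradient and actor-critic learning in continuous time and space: Theory and algorithms. \emph{J. Mach. Learn. Res.} 23.

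Jiang R, Saunders D, Weng C (2022) The reinforcement learning Kelly strategy. \emph{Quant. Finance} 22.

Karatzas I, Shreve SE (1998) \emph{Methods of Mathematical Finance}. Springer.

Klibanoff P, Marinacci M, Mukerji S (2005) A smooth model of decision making under ambiguity. \emph{Econometrica} 73.

Kramkov D, Schachermayer W (1999) The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 9.

Kramkov D, S\^irbu M (2006) On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 16.

Kreps DM, Porteus EL (1978) Temporal resolution of uncertainty and dynamic choice theory. \emph{Econometrica} 46.

Li X, Wang Y, Zhou XY (2026) Dynamic mean-variance portfolio selection with no-shorting constraints and unknown investment opportunity sets. arXiv:2607.16625.

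Li X, Yu X, Yuan F, Zeng Y (2026) Optimal portfolio and consumption under no-shorting constraints: The exploratory formulation and reinforcement learning. arXiv:2611.00700.

Merton RC (1969) Lifetime portfolio selection under uncertainty: The continuous-time case. \emph{Rev. Econom. Statist.} 51.

Nguyen T, Nkuize P (2026) Optimal investment and entropy-regularized learning under stochastic volatility models with portfolio constraints. arXiv:2604.22188.

Pratt JW (1964) Risk aversion in the small and in the large. \emph{Econometrica} 32.

Wang H, Zariphopoulou T, Zhou XY (2020) Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.} 21.

\endgroup

\appendix
\section{Proof of Statements}

\subsection{Proof of Theorem \ref{t:main}}

Write $\cE(q)=\exp\big(\int_0^Tq^\top\dd B-\frac12\int_0^T|q|^2\dd t\big)$. Then $\E[\cE(q)]\le1$, the map $q\mapsto\log\cE(q)$ is concave, and
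\begin{equation}\label{e:mid}
W^u_T=w\,\frac{\cE(\sigma u-\theta)}{\cE(-\theta)},\qquad
\cE\Big(\frac{q+q'}2\Big)=\sqrt{\cE(q)\cE(q')}\,\exp\Big(\frac18\int_0^T|q-q'|^2\dd t\Big).
\end{equation}
Also, $\cE(q^k)\to\cE(q)$ in probability whenever $\int_0^T|q^k-q|^2\dd t\to0$ in probability. All wealth processes in this subsection start from $w$.

\begin{lemma}\label{l:closed}
If $u^k\in\A$ and $\liminf_kW^{u^k}_T>0$ a.s., there is $\bar u\in\A$ with $W^{\bar u}_T\ge\liminf_kW^{u^k}_T$ a.s.
\end{lemma}

\begin{proof}
Let $q^k=\sigma u^k-\theta$ and $\xi=\inf_k\cE(q^k)$. Then $\xi>0$ a.s. By \eqref{e:mid} with $q'=0$,
\[
\E\Big[\sqrt\xi\,\exp\Big(\frac18\int_0^T|q^k|^2\dd t\Big)\Big]\le\E[\cE(q^k/2)]\le1 .
\]
So $(q^k)$ is bounded in the Hilbert space of predictable processes that are square integrable for $\sqrt\xi\,\dd\p\,\dd t$. This finite measure is equivalent to $\p\otimes\dd t$. By weak compactness and Mazur's lemma, there are convex combinations $\tilde q^k$ of $\{q^j:j\ge k\}$ that converge in this space to some $q$.

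A subsequence converges a.e., and $K$ is closed and convex, so $\bar u=\sigma^{-1}(q+\theta)\in\A$. Concavity gives $\cE(\tilde q^k)\ge\inf_{j\ge k}\cE(q^j)$. Letting $k\to\infty$ yields $\cE(q)\ge\liminf_k\cE(q^k)$.
\end{proof}

\begin{lemma}\label{l:derand}
Let $\hat\p\sim\p$ have a $\sigma(\bar B)$-measurable density. For every $u\in\bar\A$ there is $\bar u\in\A$ with $\hat\E[W^u_T\mid\F_T]\le W^{\bar u}_T$ a.s.
\end{lemma}

\begin{proof}
The $\sigma$-fields $\sigma(\bar B)$ and $\F_T$ remain independent under $\hat\p$. We take stochastic integrals in the augmentation of $(\F_t\vee\sigma(\bar B))$, in which $B$ is still a Brownian motion.

Call $u$ \emph{elementary} if $u=\sum_j\mathbf 1_{A_j}u^j$ for a finite partition $(A_j)\subset\sigma(\bar B)$ and some $u^j\in\A$. In that case, with $p_j=\hat\p(A_j)$,
\begin{equation}\label{e:mix}
\hat\E[W^u_T\mid\F_T]=\sum_jp_jW^{u^j}_T=W^{\bar u}_T,\qquad
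\bar u=\frac{\sum_jp_jW^{u^j}u^j}{\sum_jp_jW^{u^j}}\in\A .
\end{equation}

Next let $u\in\bar\A$ satisfy $|u|+|\sigma u|\le c$ for a constant $c$. Choose increasing finite $\sigma$-fields $\mathcal B_k$ that generate $\sigma(\bar B)$. Let $\mathcal P_k$ be the $\sigma$-field on $\Omega\times[0,T]$ generated by $\mathcal B_k$ and the $\mathbb F$-predictable sets. Up to null sets, $u$ is measurable for $\bigvee_k\mathcal P_k$. Let $u^k$ be its conditional expectation given $\mathcal P_k$ under $\p\otimes\dd t/T$. By Jensen's inequality, $u^k$ is $K$-valued and obeys the same bound, so it has an elementary version. Since $\sigma$ is $\mathcal P_k$-measurable, martingale convergence gives $\sigma u^k\to\sigma u$ in $L^2$.

A general $u\in\bar\A$ is approximated by $u\mathbf 1_{\{|u|+|\sigma u|\le c\}}$, which is $K$-valued because $0\in K$. Hence there are elementary $u^k$ with $W^{u^k}_T\to W^u_T$ a.s. Let $\bar u^k$ be given by \eqref{e:mix}. By the conditional Fatou lemma,
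\[
0<\hat\E[W^u_T\mid\F_T]\le\liminf_kW^{\bar u^k}_T .
\]
Lemma~\ref{l:closed} finishes the proof.
\end{proof}

We now prove the theorem.

(i) If $\pi$ has mean $u$, then $W^\pi=W^uZ$ with $Z_t=\exp(\kappa\sqrt n\,\bar B_t-\kappa^2nt/2)$. We have $\E[Z_T^{1-\gamma}]=\ell_0^{1-\gamma}$. Define $\dd\hat\p=(Z_T/\ell_0)^{1-\gamma}\dd\p$. Bayes' formula, Jensen's inequality and Lemma~\ref{l:derand} give, in this order,
\begin{equation}\label{e:chain}
C_\gamma(W^\pi_T)=\ell_0\,U_\gamma^{-1}\big(\hat\E[U_\gamma(W^u_T)\mid\F_T]\big)\le\ell_0\,\hat\E[W^u_T\mid\F_T]\le\ell_0W^{\bar u}_T .
\end{equation}
For $\gamma=1$ we have $\hat\p=\p$, and the first equality follows from $\E[\log Z_T]=\log\ell_0$. The last bound shows that $C_\gamma(W^\pi_T)$ is well defined in $[0,\infty)$. If $u\in\A$, then $W^u_T$ is $\F_T$-measurable and $C_\gamma(W^\pi_T)=\ell_0W^u_T$.

(ii) This follows from (i), because $U$ is increasing and wealth is linear in its initial value.

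(iii) Let $w=w_0/\ell_0$. Sufficiency follows from (i) and (ii). Conversely, let $\pi$ be optimal, with mean $u$. By \eqref{e:chain},
\[
V(w_0)=\E\big[U(C_\gamma(W^\pi_T))\big]\le\E\big[U(\ell_0W^{\bar u}_T)\big]\le V(w_0).
\]
The value is finite, since $V(w_0)\ge U(w_0)$. Thus $\bar u$ is optimal. As $U$ is strictly increasing, \eqref{e:chain} holds with equality throughout. Strict concavity of $U_\gamma$ then gives $W^u_T=W^{\bar u}_T$ a.s.

Let $\pi'$ have mean $(u+\bar u)/2$. By \eqref{e:mid},
\[
W^{\pi'}_T=W^\pi_T\exp\Big(\frac18\int_0^T|\sigma(u-\bar u)|^2\dd t\Big).
\]
If $u\ne\bar u$, then $C_\gamma(W^{\pi'}_T)\ge C_\gamma(W^\pi_T)$, with strict inequality on an event of positive probability. This contradicts optimality, so $u=\bar u$. \qed

\subsection{Proof of Corollary \ref{c:plain}}

We record two facts about a regular $U$, which are used again below. First, differentiating twice shows that $U\circ U_\beta^{-1}$ is concave for $\beta\le\gamma_1$ and convex for $\beta\ge\gamma_2$. Second, there is a constant $C$ with
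\begin{equation}\label{e:double}
U(zw)^-\le C(1+z^{-\gamma_2})\big(1+U(w)^-\big),\qquad z,w>0 .
\end{equation}
Indeed, for $z,w\le1$, the inequality $U'(zy)\le z^{-\gamma_2}U'(y)$ gives
\[
U(z)-U(zw)\le z^{1-\gamma_2}\big(U(1)-U(w)\big),\qquad U(1)-U(z)\le z^{-\gamma_2}U'(1).
\]
The other cases follow by monotonicity.

By the first fact and Jensen's inequality,
\[
U\big(C_{\gamma_2}(W^\pi_T)\big)\le\E[U(W^\pi_T)\mid\F_T]\le U\big(C_{\gamma_1}(W^\pi_T)\big).
\]
The class of Gaussian policies depends only on $\kappa$, so Theorem~\ref{t:main}(i) applies with parameters $(\gamma_i,\gamma_i\kappa^2)$. The right inequality gives $\E[U(W^\pi_T)]\le J(b_1w,\bar u)$. For a mean $u\in\A$ with $J(b_2w,u)>-\infty$, the variable $U(W^\pi_T)^-$ is integrable by \eqref{e:double} and independence. The left inequality then gives $\E[U(W^\pi_T)]\ge J(b_2w,u)$. These prove the bounds on $\tilde V$. Finally,
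\[
J(w_0,\bar u)\ge\tilde V(w_0/b_1)\ge V(w_0b_2/b_1).\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{t:cal}}

(i) We have $F_t(t,w,x)=v_t(t,\ell_tw,x)+\frac{\lambda n}2wF_w(t,w,x)$, while \eqref{e:cal} gives $\frac n2sw^2F_{ww}=-\frac{\lambda n}2wF_w$. The remaining terms of the generator are invariant under rescaling of $w$. Therefore
\[
(\mathcal L^{a,s}F)(t,w,x)=(\mathcal L^{a,0}v)(t,\ell_tw,x)\qquad\text{for all }a.
\]
Both sides are strictly concave quadratics in $a$, so each has a unique maximizer on $K$. This proves (i).

(ii) Take any weak solution for $(P_s)$, and denote its filtration by $(\G_t)$. For $p\in(0,1)$, the drift of $W^p$ is
\[
pW^p\Big[\theta^\top\sigma u-\frac{1-p}2\big(|\sigma u|^2+ns\big)\Big]\le\beta_pW^p,\qquad\beta_p=\frac{p\|\theta\|_\infty^2}{2(1-p)} .
\]
So $e^{-\beta_pt}W_t^p$ is a supermartingale. Since this holds for every $p<1$, each family $\{W^p_\tau\}$, indexed by stopping times $\tau\le T$, is uniformly integrable.

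Choose $p$ with $1-p\le\gamma_1$. Then $U$ is a concave increasing function of $w^p$. Hence, for constants $C$ and $c'$,
\begin{equation}\label{e:jensen}
U(cw)^+\le C(1+w^p),\qquad \E[U(W_T)\mid\G_\tau]\le U(c'W_\tau).
\end{equation}
In particular, the true value function of Merton's problem lies between $U(w)$ and $U(c'w)$.

Let $Y_t=F(t,W_t,X_t)$. By the first bound in \eqref{e:jensen}, $\{Y_\tau^+\}$ is uniformly integrable. By the lower bound on $v$, \eqref{e:double} and the second bound in \eqref{e:jensen},
\[
Y_\tau^-\le C'\big(1+\E[U(W_T)^-\mid\G_\tau]\big).
\]
It\^o's formula and (i) give stopping times $\tau_j<T$ with $\tau_j\uparrow T$ and $\E[Y_{\tau_j}]\le Y_0$. By continuity, $Y_{\tau_j}\to U(W_T)$. If $\E[U(W_T)]>-\infty$, the sequence $(Y_{\tau_j})$ is uniformly integrable, so $\E[U(W_T)]\le Y_0$. Otherwise this inequality is trivial.

For the stated feedback, $\E[Y_{\tau_j}]=Y_0$. Uniform integrability of the positive parts and Fatou's lemma give $\E[U(W_T)]\ge Y_0$. This proves the claim for $(P_s)$. The claim for $(P_0)$ is the case $\lambda=0$. \qed

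\subsection{Proof of Theorem \ref{t:rigid}}

We recall the solution of the Black--Scholes problem by the martingale method (Karatzas and Shreve 1998, Chapter 3). Let $h_0(y)=(U')^{-1}(e^{-y})$ and, for $\tau>0$,
\begin{equation}\label{e:heat}
h(\tau,y)=\int_\R h_0(z-\tau/2)\,\frac{e^{-(z-y)^2/(2\tau)}}{\sqrt{2\pi\tau}}\,\dd z .
\end{equation}
Put $\tau=\theta^2(T-t)$. The value function $v(t,w)$ is smooth for $t<T$, solves Merton's equation, and satisfies $v_w(t,h(\tau,y))=e^{-y}$. Its relative risk aversion $\Gamma=\Gamma(\tau,w)$ and the optimal feedback are given by
\[
\frac1{\Gamma(\tau,h(\tau,y))}=\rho(\tau,y):=\frac{h_y}{h}(\tau,y),\qquad \sigma\mathbf u^*_\theta=\frac\theta\Gamma .
\]
The unique optimal terminal wealth is $h_0(y_0+\theta B_T)$ for a constant $y_0$, and $u^*_t$ is a continuous function of $(t,B_t)$.

Since $h_0'/h_0\in[1/\gamma_2,1/\gamma_1]$, formula \eqref{e:heat} shows that $\gamma_1\le\Gamma\le\gamma_2$. It also shows that $h(\tau,\cdot)$ extends to an entire function. We write $D=w\partial_w$.

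\medskip\noindent\textbf{Proof of (i).}

\emph{Step 1: a Riccati equation.} Replace $W_t$ by $l(t)W_t$, and rescale the arguments of $s$ and $\chi$ accordingly. The drift of $\dd W/W$ gains the term $c(t)=l'(t)/l(t)$. The candidate mean becomes $p/\sigma$, where $p=\theta/\Gamma$.

Let $f(t,w)=\E[\chi(W_T)\mid W_t=w]$ under this mean. In the variable $\log w$, the closed-loop coefficients are bounded, smooth for $t<T$, and uniformly nondegenerate. So $W_t$ has full support for $t>0$. By interior parabolic regularity, $f$ is smooth for $0<t<T$ and
\begin{equation}\label{e:fk}
f_t+(\theta p+c)wf_w+\tfrac12(p^2+s)w^2f_{ww}=0 .
\end{equation}
Each positive or negative moment of $W_T/W_t$ is bounded uniformly in the starting point. Comparing $\chi$ with power utilities therefore gives $\chi(w/C)\le f(t,w)\le\chi(Cw)$. In particular, $f(t,\cdot)$ is not constant.

Perturb $p$ to $p+\epsilon\phi$, with $\phi\in C_c^\infty((0,T)\times(0,\infty))$. By It\^o's formula, the objective changes by
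\[
\E\int_0^T\Big[\epsilon\phi\,(\theta wf_w+pw^2f_{ww})+\tfrac12\epsilon^2\phi^2w^2f_{ww}\Big](t,W^\epsilon_t)\,\dd t .
\]
If $\theta wf_w+pw^2f_{ww}$ were nonzero at some point, we could take $\phi$ of the same sign, supported near that point. The change would then be positive for small $\epsilon>0$, contradicting optimality. Hence $wf_{ww}=-\Gamma f_w$. It follows that $f=\alpha(t)v+\alpha_0(t)$ with smooth coefficients and $\alpha(t)\ne0$.

The function $v$ solves \eqref{e:fk} with $c=s=0$. Subtracting the two equations gives
\[
\alpha'v+\alpha_0'=\tfrac\alpha2(s\Gamma-2c)\,wv_w .
\]
Differentiate in $w$ and divide by $\alpha v_w/2$. With $b=2\alpha'/\alpha$, which does not depend on $w$, we obtain
\begin{equation}\label{e:ric}
D(s\Gamma)=(s\Gamma-2c)(\Gamma-1)+b .
\end{equation}

\emph{Step 2: the case where $s$ does not depend on $w$.} Fix $\theta$ and $t\in(0,T)$. Then \eqref{e:ric} reads $D\Gamma=\Gamma^2-a_1\Gamma-a_0$ for constants $a_0,a_1$. Along $w=h(\tau,y)$ we have $\partial_y=\rho D$, so
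\begin{equation}\label{e:abel}
\rho_y=-\rho+a_1\rho^2+a_0\rho^3 .
\end{equation}
We claim that $\rho(\tau,\cdot)$ is constant.

Suppose $a_0=0$. A bounded nonconstant solution on $\R$ is strictly monotone, and its limits at $\pm\infty$ are two distinct zeros of the right side. One of them is $0$, contradicting $\rho\ge1/\gamma_2$.

Suppose $a_0\ne0$. The function $\rho=h_y/h$ is meromorphic on $\mathbb C$ with at most simple poles, and \eqref{e:abel} holds on $\mathbb C$ by the identity theorem. At a pole, the two sides would have poles of orders $2$ and $3$. So $\rho$ is entire. By uniqueness for \eqref{e:abel}, a nonconstant solution omits every complex zero of the right side. There are at least two distinct such zeros, so Picard's little theorem forces $\rho$ to be constant.

Thus $\log h(\tau,\cdot)$ is affine for all small $\tau>0$. Letting $\tau\downarrow0$ shows that $\log h_0$ is affine, that is, $U$ is CRRA.

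\emph{Step 3: risk aversion flattens along a sequence $\tau\to\infty$.} Let $q=1/\Gamma$. By \eqref{e:heat}, $e^{y^2/(2\tau)}h(\tau,y)$ is the Laplace transform of a positive measure, and hence is log-convex in $y$. So $\rho_y\ge-1/\tau$, and
\begin{equation}\label{e:oneside}
Dq=\rho_y/\rho\ge-\gamma_2/\tau .
\end{equation}
The risk tolerance $R=wq$ satisfies $R(\tau,h)=h_y$. Differentiating this identity and using $h_\tau=\frac12(h_{yy}-h_y)$ gives Black's equation $R_\tau=\frac12R^2R_{ww}$. Equivalently,
\[
D^2q+Dq=-2\Gamma_\tau .
\]
For $L>0$, the average $\bar q=L^{-1}\int_L^{2L}q\,\dd\tau$ therefore satisfies $|D^2\bar q+D\bar q|\le2\gamma_2/L$. Since $\partial_w(wD\bar q)=D^2\bar q+D\bar q$, there is a constant $A$ with $|D\bar q-A/w|\le2\gamma_2/L$. As $\bar q$ is bounded near $w=0$, we must have $A=0$. By \eqref{e:oneside}, $|Dq|\le Dq+2\gamma_2/L$ for $\tau\ge L$. Hence
\[
\frac1L\int_L^{2L}|Dq(\tau,w)|\,\dd\tau\le\frac{4\gamma_2}L\qquad\text{for all }w.
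\]
Integrate in $\log w$ over $[-\sqrt L,\sqrt L]$. For some $\tau_L\in[L,2L]$, the variation of $q(\tau_L,\cdot)$ on this interval is at most $8\gamma_2/\sqrt L$. So along a sequence $L\to\infty$, $\Gamma(\tau_L,\cdot)$ converges locally uniformly to a constant $\bar\Gamma\in[\gamma_1,\gamma_2]$.

\emph{Step 4: general $s$.} Fix $t\in(0,T)$ and choose $\theta_L$ with $\theta_L^2(T-t)=\tau_L$. In \eqref{e:ric}, neither $s(t,\cdot)$ nor $c(t)$ depends on $L$. Integrate \eqref{e:ric} in $\log w$ over $[0,z]$ and pass to the limit along the sequence of Step 3. The case $z=1$ shows that $b$ converges to some $\bar b$. General $z$ then gives
\[
\bar\Gamma\,Ds=(s\bar\Gamma-2c)(\bar\Gamma-1)+\bar b .
\]
This is a first-order linear equation with constant coefficients in $\log w$. Its only solutions bounded on $\R$ are constants. Hence $s$ does not depend on $w$, and Step 2 applies.

\medskip\noindent\textbf{Proof of (ii).}

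Let $\pi$ have mean $u^*$, and put $H_t=B_t+\int_0^t(\theta-\sigma u^*)\dd t'$. For a bounded $\mathbb G$-predictable $g$, the mean $u^*+\epsilon g/\sigma$ yields the terminal wealth
\[
W^\epsilon=W^\pi_T\exp\Big(\epsilon\int_0^Tg\,\dd H-\frac{\epsilon^2}2\int_0^Tg^2\dd t\Big).
\]
Since $u^*$ is bounded, $\sup_{|\epsilon|\le1}(W^\epsilon+1/W^\epsilon)$ has moments of all orders. The certainty equivalent $C^\epsilon=\chi^{-1}(\E[\chi(W^\epsilon)\mid\F_T])$ lies between two conditional power means of $W^\epsilon$. The functions $\Psi'$, $\chi'$ and $1/\chi'$ have at most power growth at $0$ and $\infty$. We may therefore differentiate under both expectations. Optimality gives
\[
\E\Big[\Lambda\int_0^Tg\,\dd H\Big]=0,\qquad\Lambda=\frac{\Psi'(C^0)}{\chi'(C^0)}\,W^\pi_T\chi'(W^\pi_T).
\]
Thus $H$ is a $\mathbb G$-martingale under the probability with density $\Lambda/\E[\Lambda]$.

Let $G(x)=\log(e^x\chi'(e^x))$. We have $\log W^\pi_T=x(B_T)+\kappa\bar B_T$, where $x(\cdot)$ is a Lipschitz bijection of $\R$. Also, $C^0$ is a continuous function of $B_T$. Hence $\Lambda=N(T,B_T,\bar B_T)$, where
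\[
\log N(T,y,z)=A(y)+G(x(y)+\kappa z)
\]
for a continuous function $A$, and $N(T,\cdot,\cdot)$ has at most exponential growth.

Write $\E[\Lambda\mid\G_t]=N(t,B_t,\bar B_t)$. The function $N$ is positive, smooth for $t<T$ and continuous up to $T$. By Girsanov's theorem, the martingale property of $H$ means that
\[
\partial_y\log N(t,B_t,\bar B_t)=\sigma u^*_t-\theta .
\]
The right side is a function of $(t,B_t)$. So $\partial_z\partial_y\log N=0$ for $0<t<T$. Letting $t\uparrow T$, we find that $\log N(T,y,z)-\log N(T,y,0)$ does not depend on $y$. Therefore $G(x+z)-G(x)$ does not depend on $x$. A continuous function with this property is affine, so $\chi$ is CRRA.

By Theorem~\ref{t:main}(i), applied with the exponent of $\chi$, the criterion for a mean $u\in\A$ is now $\E[\Psi(cW^u_T)]$. Here $W^u_0=w_0$ and $c>0$ is a constant. So $u^*$ is optimal for both $U$ and $\Psi(c\,\cdot)$. By the martingale method, $U'(W^{u^*}_T)$ and $\Psi'(cW^{u^*}_T)$ are both constant multiples of $e^{-\theta B_T}$. Since $W^{u^*}_T$ has full support, $\Psi'(c\,\cdot)$ is a positive multiple of $U'$. \qed

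\subsection{Proof of Theorem \ref{t:rl}}

Since $\Gamma^U\le\gamma$, the difference $U'(w)-U'(y)(w/y)^{-\gamma}$ is nonnegative for $w\ge y$ and nonpositive for $w\le y$. Integrating from $y$ gives
\begin{equation}\label{e:minor}
\Phi(w,y)\le U(w),\qquad\Phi(y,y)=U(y).
\end{equation}
Let $Y=W^u_T$. The variable $(Y+w_0)/2$ is a terminal wealth attainable from $w_0$. By concavity,
\[
\tfrac14\E[U(2Y)]+\tfrac34U(2w_0/3)\le V(w_0)<\infty .
\]
By \eqref{e:minor}, $U_\gamma(2)\,YU'(Y)\le U(2Y)-U(Y)$. Hence $M$ is integrable.

Since $M_T>0$, we have $\inf_tM_t>0$ a.s. The Kunita--Watanabe inequality then gives the existence of $\zeta$, with $\int_0^T|\zeta|^2\dd t<\infty$ a.s. The vector $e=\sigma(\tilde u-u)$ is the projection of $\vartheta/\gamma$ onto the closed convex set $\sigma(K-u)$, which contains $0$. So $e$ is predictable, $e^\top\vartheta\ge\gamma|e|^2$ and $|e|\le|\vartheta|/\gamma$. In particular, $\tilde u\in\A$.

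(i) We have $\E[\Phi(W^\pi_T,Y)\mid\F_T]=\Phi(C_\gamma(W^\pi_T),Y)$. The inequality follows from \eqref{e:minor}. If the mean is $u$, then $C_\gamma(W^\pi_T)=Y$ by Theorem~\ref{t:main}(i), which gives equality. In that case $W^\pi/W^u=Z/\ell_0$. The displayed formula follows from independence and $\E[(Z_T/Z_t)^{1-\gamma}]=\ell_t^{1-\gamma}$.

(ii) Let $\dd\Q=(M_T/\E[M_T])\,\dd\p$. Then $B^\Q=B-\int\zeta\,\dd t$ is a $\Q$-Brownian motion. For $u'\in\A$, the ratio $R=W^{u'}/W^u$ satisfies
\begin{equation}\label{e:ratio}
\dd R/R=(\sigma(u'-u))^\top(\vartheta\,\dd t+\dd B^\Q),\qquad R_0=1.
\end{equation}
Take $u'=\tilde u$. Under $\Q$, the drift of $U_\gamma(R)$ is $R^{1-\gamma}(e^\top\vartheta-\frac\gamma2|e|^2)\ge\frac\gamma2R^{1-\gamma}|e|^2$. The function $U_\gamma$ is bounded above. So \eqref{e:minor}, localization and Fatou's lemma give
\[
J(w_0,\tilde u)-J(w_0,u)\ge\E[M_T]\,\E^\Q[U_\gamma(R_T)]\ge\frac\gamma2\,\E[M_T]\,\E^\Q\int_0^TR^{1-\gamma}|e|^2\dd t .
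\]
The improvement is therefore strict unless $\tilde u=u$.

If $\tilde u=u$, then $\vartheta^\top\sigma(a-u)\le0$ for all $a\in K$. By \eqref{e:ratio}, $R$ is a $\Q$-supermartingale for every $u'\in\A$. Concavity gives
\[
J(w_0,u')-J(w_0,u)\le\E[M_T]\,\E^\Q[R_T-1]\le0,
\]
so $u$ is optimal. \qed

\subsection{Proof of Proposition \ref{p:grid}}

Let $H_t=B_t+\int_0^t(\theta-\sigma\hat u)\dd t'$ and $\Delta_kH=H_{t_{k+1}}-H_{t_k}$. Over $(t_k,t_{k+1}]$, the increment of $\log(W^a/W^{\hat u})$ is
\[
\kappa\,\varepsilon_k^\top\Delta_kH-\tfrac12\kappa^2|\varepsilon_k|^2\Delta .
\]
Taking conditional expectations proves (i) for $\gamma=1$.

For $\gamma\ne1$, put $c=(\gamma-1)\kappa^2\Delta$ and take $\Delta$ so small that $c<1$. For $b\in\R^n$,
\begin{equation}\label{e:gauss}
\E\big[e^{b^\top\varepsilon_k+c|\varepsilon_k|^2/2}\big]=(1-c)^{-n/2}\exp\Big(\frac{|b|^2}{2(1-c)}\Big).
\end{equation}
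Apply this with $b=(1-\gamma)\kappa\Delta_kH$. Since $\sum_k|\Delta_kH|^2\to nT$ in probability,
\[
\E\big[(W^a_T/W^{\hat u}_T)^{1-\gamma}\mid\F_T\big]
=(1-c)^{-\frac{nT}{2\Delta}}\exp\Big(\frac{(\gamma-1)^2\kappa^2}{2(1-c)}\sum_k|\Delta_kH|^2\Big)\longrightarrow\ell_0^{1-\gamma}.
\]
This proves (i).

For (ii), let $G=M(W^{\hat u}/W^u)^{1-\gamma}$. Differentiating \eqref{e:gauss} in $b$ gives
\[
\E[\varepsilon_k\delta_k\mid\F_T]=\kappa\,\beta_k\,\frac{G_{t_{k+1}}}{G_{t_k}}\,\Delta_kH,
\]
where
\[
\beta_k=(1-c)^{-1-n/2}\exp\Big(\frac{(\gamma-1)^2\kappa^2|\Delta_kH|^2}{2(1-c)}+\frac{(1-\gamma)\lambda n\Delta}2\Big).
\]
Each path of $G$ is bounded and bounded away from zero. For small $\Delta$ and $|\Delta_kH|\le1$, we have $|\beta_k-1|\le C(\Delta+|\Delta_kH|^2)$. Replacing every $\beta_k$ by $1$ thus changes the sum by at most
\[
C(\omega)\max_k|\Delta_kH|\Big(T+\sum_k|\Delta_kH|^2\Big),
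\]
which tends to zero in probability. What remains is $\kappa\sum_k\big(\Delta_kH+G_{t_k}^{-1}\Delta_kG\,\Delta_kH\big)$. This converges in probability to $\kappa\big(H_t+\int_0^tG_-^{-1}\dd[G,H]\big)$. Finally,
\[
G_-^{-1}\dd[G,H]=\big[\zeta+(1-\gamma)\sigma(\hat u-u)\big]\dd t .
\]
Adding the drift $\theta-\sigma\hat u$ of $H$ gives $\vartheta-\gamma\sigma(\hat u-u)$, as claimed. \qed

\end{document}
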